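# Worst-Case Privacy through Binary Tests

Claude

*Autonomous unpublished manuscript*

**Abstract**

Why must a worst-case privacy measure be a maximum over signals? For finitely many states and signals, Liu (2026) derives this form from Worst-Case Protection, Blackwell Monotonicity, and a normalization, and characterizes the functions that can be used to score a signal. I give a simpler proof of his theorem. It rests on one identity: the equal-weight average of the yes-or-no tests for the signals of an information structure is a diluted copy of that structure. The score of a signal is the limiting loss of a test that rarely says yes. I also prove the version of the theorem for infinitely many signals, under Liu's additional axiom of lower-semicontinuity.

Keywords: Worst-Case Privacy, Binary Tests, Dilution, Blackwell Order

## 1. Introduction

A privacy standard is easy to audit if it can be checked one signal at a time. The main theorem of Liu (2026, Theorem 1) says that, with finitely many states and signals, two axioms and a normalization force a standard to be of this kind. Under the first axiom, a publicly observed lottery over two information structures is exactly as harmful as the worse of the two. Under the second, more information is never less harmful. The conclusion is that the loss of a structure is the largest value that a quasi-convex index takes on its signals.

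The difficulty is that the axioms concern whole information structures, and a single signal is not one. I represent each signal by a *binary test*, a structure that either sends that signal or stays silent. Table 1 gives an example. The structure $x$ has three signals. The test for $s_i$ runs $x$ and, if $s_i$ occurs, reports it with probability $0.3$. In every other case it sends the silent message $o$.

Table 1: Three binary tests and their average. Each entry lists the probabilities of a signal in two states.

| | $s_1$ | $s_2$ | $s_3$ | $o$ |
|---|---|---|---|---|
| Structure $x$ | (0.6, 0.1) | (0.3, 0.4) | (0.1, 0.5) | – |
| Test for $s_1$ | (0.18, 0.03) | – | – | (0.82, 0.97) |
| Test for $s_2$ | – | (0.09, 0.12) | – | (0.91, 0.88) |
| Test for $s_3$ | – | – | (0.03, 0.15) | (0.97, 0.85) |
| Average of the tests | (0.06, 0.01) | (0.03, 0.04) | (0.01, 0.05) | (0.9, 0.9) |

Silence is informative in each test, but not in their average. The average simply runs $x$ one time in ten, so the axioms give it the same loss as $x$. Hence $x$ is no more harmful than its worst test. It is also no less harmful, since every test is computed from $x$. Sending the reporting probability to zero turns the losses of the tests into the required index. This is the entire argument for the hard direction of the theorem.

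### Related Literature

Both theorems below are due to Liu (2026), whose proof is the only earlier one I know. He defines the index of a posterior as an infimum over all structures that can induce it. He then selects near-minimizers and mixes them, with weights fitted to their probabilities, so that the given structure appears as a component. A second weighted mixture, followed by a contraction, gives quasi-convexity, and a separate lemma translates posteriors into likelihood vectors.

The idea of recovering a structure from a mixture of auxiliary ones is his, and his numerical illustration (his Table 3) uses binary auxiliaries. My observation is that explicit tests with a common reporting probability always suffice. The weights are then equal and the remainder is uninformative. Quasi-convexity needs no construction of its own, because a test is affine in its likelihood vector. The selection of near-minimizers, both weighting constructions, and the translation lemma all drop out. For infinitely many signals, the proof also dispenses with his countable mixtures, martingale convergence, and Berge's theorem.

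Several ingredients are older. Kifer and Lin (2012) propose closure under post-processing and under mixing as privacy axioms. Lin and Kifer (2012, Theorem 4.7) show that the likelihood vectors permitted under those axioms generate a convex cone, which they study through linear inequalities. Alvim et al. (2016) assume the maximum form and link quasi-convexity to the data-processing inequality, which is the substance of the easy direction of Theorem 1. I take the term *dilution* from Pomatto, Strack, and Tamuz (2023). Finally, the averaging in Table 1 is a form of rejection sampling. Oszmaniec, Maciejewski, and Puchała (2019) use the same device to simulate quantum measurements by two-outcome measurements and postselection.

**Organization of the Paper.** Section 2 states the theorem for finitely many signals, and Section 3 states its extension. Section 4 comments on what the proof uses. Complete proofs are in the appendices, and they rely on no result from Liu (2026).

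## 2. The Representation Theorem

There are $K$ states, forming a set $\Theta$, and signals lie in an uncountable standard Borel space $(S,\mathcal S)$. Write $\mathcal X$ for the set of information structures $x:\Theta\to\Delta(S)$. The *likelihood vector* of an event $E\in\mathcal S$ is
$$x(E):=\big(x(E|\theta)\big)_{\theta\in\Theta}\in[0,1]^K,$$
and $x^s:=x(\{s\})$. Thus $x(S)=\mathbf 1$, the vector of ones. Write $\mathcal X_f$ for the structures that use finitely many signals, and for these let $S_x:=\{s:x^s\ne\mathbf 0\}$. A *privacy measure* is a function $L:\mathcal X_f\to[0,\infty]$.

### 2.1. The Axioms

**Axiom 1** (Worst-Case Protection). *If $x'$ and $x''$ are concentrated on disjoint measurable sets of signals and $0<\alpha<1$, then*
$$L(\alpha x'+(1-\alpha)x'')=\max\{L(x'),L(x'')\}.$$

Call $x$ *more informative* than $x'$ if its value is at least as high in every Bayesian decision problem.

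**Axiom 2** (Blackwell Monotonicity). *$L(x')\le L(x)$ whenever $x$ is more informative than $x'$.*

A *garbling* of $x$ passes its signal through a random map that does not depend on the state. Every structure is more informative than its garblings. Blackwell (1953) proves the converse, which I need only on $\mathcal X_f$: if $x$ is more informative than $x'$, there is a stochastic matrix $g$ with $x'^{\,r}=\sum_{s\in S_x}g(r|s)\,x^s$ for all $r\in S_{x'}$.

The measure $L$ is *normalized* if it vanishes on uninformative structures, meaning those for which $x(\cdot|\theta)$ does not depend on $\theta$.

### 2.2. The Characterization

**Definition 1** (Index Function). A function $d:\mathbb R^K_+\to[0,\infty]$ is an *index function* if it is quasi-convex, vanishes on constant vectors, and is homogeneous of degree 0, that is, $d(k\nu)=d(\nu)$ for all $k>0$.

**Theorem 1** (Liu, 2026). *A privacy measure $L$ is normalized and satisfies Axioms 1 and 2 if and only if there is an index function $d$ with*
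$$L(x)=\max_{s\in S_x}d(x^s)\qquad\text{for all }x\in\mathcal X_f. \tag{1}$$

**Proof Idea of Theorem 1.** Let $f(\nu)$ be the loss of the binary test whose likelihood vectors are $\nu$ and $\mathbf 1-\nu$. The averaging in Table 1 shows that $L(x)=\max_s f(tx^s)$ for every reporting probability $t\in(0,1]$. The function $f$ is already quasi-convex and zero on constants. It lacks only homogeneity, because it also charges for what silence reveals. Passing to $d(\nu)=\lim_{t\downarrow0}f(t\nu)$ supplies homogeneity and preserves the other properties. Appendix A gives the details.

## 3. Extension to Infinitely Many Signals

Now let $L:\mathcal X\to[0,\infty]$, and read the axioms and the normalization on this larger domain. Fix a full-support prior $\lambda$, and let $\tau_x$ be the distribution of posteriors that $x$ induces. Write $x_n\to x$ when $\tau_{x_n}\to\tau_x$ weakly. For this domain, Liu (2026, Subsection 5.2 and Appendix A) adds one axiom.

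**Axiom 3** (Lower-Semicontinuity). *$L(x)\le\liminf_n L(x_n)$ whenever $x_n\to x$.*

Below, $\mu/\lambda$ denotes the coordinatewise ratio.

**Theorem 1′** (Liu, 2026). *A function $L:\mathcal X\to[0,\infty]$ is normalized and satisfies Axioms 1–3 if and only if there is a lower-semicontinuous index function $d$ with*
$$L(x)=\sup_{E\in\mathcal S}d(x(E))\qquad\text{for all }x\in\mathcal X. \tag{2}$$
*For every such $d$, it also holds that*
$$L(x)=\sup_{\mu\in\operatorname{Supp}\tau_x}d(\mu/\lambda)\qquad\text{for all }x\in\mathcal X. \tag{3}$$

Formula (3) is the belief-based form of the representation. On $\mathcal X_f$ it reduces to (1), since the posterior $\mu$ after signal $s$ makes $\mu/\lambda$ a positive multiple of $x^s$.

The proof, in Appendix B, keeps the same index. Its lower-semicontinuity comes from the symmetry $f(\nu)=f(\mathbf 1-\nu)$. For the converse, the condition $L(x)\le\delta$ says that $x$ has zero value in a certain family of two-action decision problems, and all three axioms follow from this description at once.

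## 4. Concluding Remarks

The proof of the representation uses Worst-Case Protection through only two consequences: mixing cannot raise the loss above that of the worst component, and dilution leaves the loss unchanged. For a normalized, Blackwell-monotone measure on $\mathcal X_f$, these two properties are therefore equivalent to the axiom. The second one states directly the principle that motivates Liu's paper, namely that rare use does not excuse a privacy violation. His specialization to prediction problems and his applications are separate results, which I have not revisited.

# Appendices

## A. Proof of Theorem 1

***"If" direction.*** An uninformative structure has constant likelihood vectors, so $L$ is normalized. The likelihood vectors of the mixture in Axiom 1 are those of $x'$ and $x''$, scaled by $\alpha$ and $1-\alpha$, so homogeneity gives Axiom 1. If $x$ is more informative than $x'$, each likelihood vector of $x'$ is a nonnegative combination of those of $x$. It therefore lies in the convex cone $\{\nu:d(\nu)\le L(x)\}$, which gives Axiom 2. *Q.E.D.*

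***"Only if" direction.*** By Axiom 2, relabeling signals does not change the loss. Every finite convex combination in $\mathcal X_f$, with overlapping signals or not, satisfies
$$L\Big(\sum_i\alpha_ix_i\Big)\le\max_iL(x_i). \tag{4}$$
Indeed, it is a garbling of the same combination of disjointly labeled copies of the $x_i$, to which Axiom 1 applies repeatedly.

(Step 1: The Index) For $\nu\in[0,1]^K$ and distinct signals $s,o$, let $b_{s,o}(\nu)$ be the structure that sends $s$ with likelihood vector $\nu$ and $o$ with likelihood vector $\mathbf 1-\nu$. Its loss
$$f(\nu):=L(b_{s,o}(\nu))$$
does not depend on the labels. Since $b_{s,o}$ is affine in $\nu$, (4) makes $f$ quasi-convex. By normalization, $f$ vanishes on constant vectors. In particular, $f(t\nu)\le\max\{f(\nu),f(\mathbf 0)\}=f(\nu)$ for $t\in[0,1]$, so $f$ is nondecreasing along rays. Hence
$$d(\nu):=\lim_{t\downarrow0}f(t\nu)$$
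exists for every $\nu\in\mathbb R^K_+$, and $d\le f$ on $[0,1]^K$. The function $d$ is homogeneous of degree 0 by construction. Quasi-convexity and vanishing on constants pass to pointwise limits, so $d$ is an index function.

(Step 2: The Representation) Let $x\in\mathcal X_f$ have $n$ signals. Choose $o\notin S_x$, and let $e$ be the structure that always sends $o$. For $t\in(0,1]$,
$$\frac1n\sum_{s\in S_x}b_{s,o}(tx^s)=\frac tn\,x+\Big(1-\frac tn\Big)e, \tag{5}$$
because both sides give each $s\in S_x$ the likelihood vector $tx^s/n$ and put the remaining probability on $o$. The right side has loss $L(x)$, by Axiom 1 and $L(e)=0$. So (4) gives $L(x)\le\max_sf(tx^s)$. Letting $t\downarrow0$ yields
$$L(x)\le\max_{s\in S_x}d(x^s)\le\max_{s\in S_x}f(x^s)\le L(x).$$
The last inequality holds because $b_{s,o}(x^s)$ is the garbling of $x$ that replaces every signal other than $s$ by $o$. *Q.E.D.*

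## B. Proof of Theorem 1′

I use two textbook facts about convex sets in $\mathbb R^K$ (Rockafellar, 1970, Theorems 6.1, 6.2, and 14.1).

- A nonempty convex set has a relative interior point, and the midpoint of such a point and any point of the set is again a relative interior point.
- A nonempty closed convex cone $C$ equals $\{\nu:p\cdot\nu\le0\text{ for all }p\in P\}$, where $P:=\{p:p\cdot\nu\le0\text{ for all }\nu\in C\}$ is its polar cone.

Given $x$, let $m:=\sum_\theta\lambda(\theta)x(\cdot|\theta)$ be the distribution of the signal, and let $\mu_s$ be the posterior after $s$. Then $\tau_x$ is the law of $\mu_s$ under $m$, and Bayes' rule reads
$$x(E)=\int_E(\mu_s/\lambda)\,dm(s). \tag{6}$$

***"If" direction and formula (3).*** Let $L$ be given by (2). It is normalized, because an uninformative $x$ makes every $x(E)$ constant. For $p\in\mathbb R^K$, define
$$G_p(x):=\sup_{E\in\mathcal S}p\cdot x(E)=\int\max\{p\cdot(\mu/\lambda),0\}\,d\tau_x(\mu).$$
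The equality follows from (6), the best event being $\{s:p\cdot(\mu_s/\lambda)>0\}$. The integral is the value of $x$ to an agent with prior $\lambda$ who chooses between the payoff vectors $p/\lambda$ and $\mathbf 0$. So $G_p$ is nonnegative and increasing in informativeness. It is continuous in $x$, since the integrand is bounded and continuous. For a mixture as in Axiom 1, it equals $\alpha G_p(x')+(1-\alpha)G_p(x'')$, since $E$ can be chosen separately on the two sets of signals.

Fix $\delta\in[0,\infty)$. The set $\{\nu:d(\nu)\le\delta\}$ is a nonempty closed convex cone. Let $P_\delta$ be its polar. By (2),
$$L(x)\le\delta\iff G_p(x)=0\ \text{ for all }p\in P_\delta. \tag{7}$$
Thus the set $\{x:L(x)\le\delta\}$ contains a mixture as in Axiom 1 exactly when it contains both components. It also contains everything less informative than one of its members, and it is closed under limits. As $\delta$ is arbitrary, these are Axioms 1, 2, and 3.

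Finally, continuity of the integrand shows that $G_p(x)=0$ if and only if $p\cdot(\mu/\lambda)\le0$ throughout $\operatorname{Supp}\tau_x$. By (7), $L(x)\le\delta$ if and only if $d(\mu/\lambda)\le\delta$ throughout $\operatorname{Supp}\tau_x$. This proves (3). *Q.E.D.*

***"Only if" direction.*** Apply Appendix A to the restriction of $L$ to $\mathcal X_f$, and let $f$ and $d$ be the functions constructed there. Fix two signal labels and write $b(\nu)$ for the binary test.

(Step 1: The Representation) For every event $E$, the test $b(x(E))$ is a garbling of $x$. Hence $d(x(E))\le f(x(E))\le L(x)$.

For the reverse inequality, partition $\Delta(\Theta)$ into finitely many Borel cells of diameter at most $1/n$. Let $x_n\in\mathcal X_f$ report the cell that contains $\mu_s$. The posterior after this report is an average of posteriors in the cell, so it is almost surely within $1/n$ of $\mu_s$. Thus $x_n\to x$. Every likelihood vector of $x_n$ has the form $x(E)$, so Axiom 3 and (1) give
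$$L(x)\le\liminf_nL(x_n)\le\sup_{E\in\mathcal S}d(x(E)).$$

(Step 2: Lower-Semicontinuity) Let $\delta\in(0,\infty)$, and let $\nu_n\to\nu$ with $d(\nu_n)<\delta$ for all $n$. It suffices to show that $d(\nu)\le\delta$.

The set $D:=\{v\in[0,1]^K:f(v)<\delta\}$ is convex and contains $\mathbf 0$, so its affine hull is its linear span. Swapping the two labels of a test shows that $D$ is symmetric under $v\mapsto\mathbf 1-v$. Its center $\frac12\mathbf 1$ is then a relative interior point, being the midpoint of any relative interior point and its reflection.

Each $\nu_n$ lies in the span of $D$, because a small positive multiple of it lies in $D$. Since the sequence is bounded, a single $t>0$ satisfies
$$\tfrac12(\mathbf 1-t\nu_n)\in D\qquad\text{for all }n.$$
It follows that $t\nu_n\in[0,1]^K$ and, by homogeneity and $d\le f$, that $d(\mathbf 1-t\nu_n)<\delta$. Formula (1) now gives
$$L(b(t\nu_n))=\max\{d(\nu_n),\,d(\mathbf 1-t\nu_n)\}<\delta.$$
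Moreover, $b(t\nu_n)\to b(t\nu)$: the probabilities of the two signals converge, and so does the posterior after any signal whose limiting probability is positive. By Axiom 3,
$$d(\nu)\le f(t\nu)=L(b(t\nu))\le\delta.$$
*Q.E.D.*
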